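# False arrowheads from almost all minimal conditional independencies in unfaithful Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Heskes showed that, under faithfulness, two rules find every invariant arrowhead from one minimal conditional independence per pair of variables. We study Gaussian distributions for which the true graph is only assumed to be the unique sparsest one. If *all* minimal independencies agree with one maximal ancestral graph on the observed skeleton, the rules remain sound and complete. Almost all is not enough. We construct a model in which, for every pair, all but an exponentially small fraction agree with a wrong graph, and the rules deny a causal relation that is present. We also bound the fraction of a graph's minimal separators that a non-Markov Gaussian must violate.

## 1 Introduction

An arrowhead at $w$ on an edge from $v$ states that $w$ does not cause $v$. Claassen and Heskes [1] derive all invariant arrowheads from minimal conditional independencies and the single nodes that destroy them. One independence per pair, chosen arbitrarily, is enough. Since their rules do not refer to the graph, they suggest that consulting several independencies could make the inference more robust.

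In this article we ask how many are needed when faithfulness fails but the true graph can still be identified by its sparsity. For Gaussian distributions on $n$ variables and arbitrarily chosen independencies, the answer changes from one per pair to $2^{\Theta(n)}$. Agreement among all minimal independencies certifies the arrowheads. Agreement among all but a bounded number per pair does not, even when each pair with an exception has exponentially many that agree.

Section 2 gives terminology and assumptions, and Section 3 reviews earlier work. Section 4 shows that all minimal independencies together suffice. Section 5 contains the main result, the lower bound. Section 6 treats finite data and a second way of checking the output, in which selection bias makes an exponential difference.

## 2 Graphical model preliminaries

### 2.1 Terminology

We follow [3] for maximal ancestral graphs (MAGs), in which undirected edges represent selection bias. Separation means $m$-separation, and minimality is with respect to inclusion. A distribution is *Markov* to a graph if every separation is an independence, and *faithful* if the converse holds as well.

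A node $x$ is *anterior* to $y$ if $x=y$ or there is a path from $x$ to $y$ whose edges are undirected or directed towards $y$. We write $\mathrm{ant}(\cdot)$ for the nodes anterior to at least one argument, and call $A$ an *anterior set* if $\mathrm{ant}(A)=A$. In a MAG, no arrowhead meets a node with an undirected edge, and mutually anterior nodes are joined by an undirected path.

For an anterior set $A$, the undirected graph $A^a$ joins two nodes if some path between them in $A$ has only colliders as inner nodes. For a DAG this is the moral graph. In an undirected graph, a separator of $x,y$ is minimal iff each of its nodes has a neighbour in the component of $x$ and in that of $y$.

We use three published facts.

- **F1** [3, Theorem 3.18]. If $S$ separates $x,y$ in $A^a$, it separates them in the MAG. The converse holds when $A=\mathrm{ant}(x,y,S)$. Hence a minimal separator lies in $\mathrm{ant}(x,y)$, and remains a separator when nodes of $\mathrm{ant}(x,y)$ are added. Also, an anterior set induces a MAG with the same separations among its nodes.
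- **F2** [4, Theorem 3]. A nonsingular Gaussian is Markov to a MAG iff $x\perp y\mid \mathrm{ant}(x,y)\setminus\{x,y\}$ for all nonadjacent $x,y$.
- **F3** [5]. Two MAGs are Markov equivalent iff they have the same skeleton, the same unshielded colliders, and the same collider status on paths that are discriminating in both.

The *skeleton of a distribution* $P$ joins $x$ and $y$ iff no set makes them independent. As in [1], $[x\perp y\mid S]$ denotes an independence that holds for no proper subset of $S$. A further node $z$ *destroys* $x\perp y\mid S$ if $x\not\perp y\mid S\cup z$.

**Definition 1.** A minimal independence $[x\perp y\mid S]$ *conforms* to a MAG $\mathcal G$ if $S$ is a minimal separator of $x,y$ in $\mathcal G$, and the nodes that destroy it are exactly those $z$ for which $S\cup z$ is not a separator.

### 2.2 Assumptions

We work with:

- nonsingular Gaussian distributions;
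- exact independence information, except in Corollary 10;
- possible latent variables and selection bias;
- a unique sparsest graph in place of faithfulness, wherever we interpret arrowheads causally.

A MAG $\mathcal G^*$ is the *unique sparsest graph* of $P$ if $P$ is Markov to $\mathcal G^*$ and every non-equivalent MAG to which $P$ is Markov has more edges. This is the sparsest Markov representation assumption [6, 7]. It is weaker than faithfulness and still identifies the equivalence class.

Write $\sigma(x,y\mid S)$ for the partial covariance. It vanishes iff $x\perp y\mid S$, and it satisfies

$$\sigma(x,y\mid S\cup z)=\sigma(x,y\mid S)-\frac{\sigma(x,z\mid S)\,\sigma(y,z\mid S)}{\sigma(z,z\mid S)}.\tag{1}$$

So $z$ destroys $x\perp y\mid S$ iff it is dependent on both $x$ and $y$ given $S$. Faithful Gaussians are dense among the Gaussians that are Markov to a DAG [2].

## 3 Learning causal models without faithfulness

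The two rules of [1] are as follows.

- **Rule I.** If $z$ destroys $[x\perp y\mid S]$, then $z$ gets an arrowhead from each node of $\{x,y\}\cup S$.
- **Rule II.** If $[x\perp y\mid S]$ and $z\in S$ has an arrowhead from $x$, then $y$ gets an arrowhead from $z$.

We call their input a *record*. It consists of the skeleton of $P$ and one or more minimal independencies for each nonadjacent pair, each with its destroying nodes. Under faithfulness, every record yields exactly the invariant arrowheads [1, Theorem 1 and Lemma 11].

Comparing several separating sets to detect unfaithfulness is the idea behind conservative PC [8]. Sadeghi [9] characterizes faithfulness through the stability of *all* independencies under adding and removing conditioning variables. Theorem 1 below constrains only the minimal ones, and covers Gaussians that are faithful to no graph. Faller and Janzing [10] study which redundant tests can expose a wrong graph, and show that some give misleading support.

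Another line of work asks which choices of one separator per missing edge imply the Markov property. Pearl and Meshkat [11] give a sufficient condition for linear DAG models. Lauritzen and Sadeghi [12] show that an arbitrary choice can fail for compositional graphoids. Such a failure does not yet mislead the two rules. For that, the independencies must be minimal in the distribution, the skeleton and all destroying nodes must match, and an arrowhead must come out wrong. Theorem 2 achieves this for almost all minimal independencies at once, with an identifiable true graph.

## 4 The Markov property from minimal independencies

We first locate a failure of the Markov property.

**Lemma 1.** Suppose the nonsingular Gaussian $P$ is not Markov to a MAG $\mathcal G$. Among the pairs violating F2, choose $x,y$ with $A=\mathrm{ant}(x,y)$ minimal. Then $P$ is Markov on every proper anterior subset of $A$, and at least one of the following holds:

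(i) one of $x,y$ is anterior to the other;

(ii) some nonadjacent pair is dependent given each of its minimal separators.

*Proof.* The first claim follows from F2 and the choice of $A$. Suppose (i) fails.

If one of the two nodes, say $x$, has an undirected edge, then $\mathrm{ant}(x)$ is its undirected component. This component neither meets $\mathrm{ant}(y)$ nor has an edge to it, since otherwise $x$ would be anterior to $y$. So every pair in $\mathrm{ant}(x)\times\mathrm{ant}(y)$ has $\varnothing$ as its only minimal separator. If all these pairs were independent, the two sets would be independent and $x,y$ would satisfy F2. Hence (ii) holds.

Otherwise $A\setminus x$ and $A\setminus y$ are anterior sets. Let $S$ be any minimal separator of $x,y$. Let $C$ be the component of $x$ in $A^a-S$, and put $D=A\setminus(C\cup S)$. For each $(c,d)\in C\times D$ other than $(x,y)$, the set $\{c,d\}\cup S$ lies in $A\setminus x$ or $A\setminus y$, so $\sigma(c,d\mid S)=0$. If also $\sigma(x,y\mid S)=0$, then $C\perp D\mid S$ and $x,y$ would satisfy F2. Again (ii) holds. □

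**Theorem 1.** Let $P$ be a nonsingular Gaussian and $\mathcal G$ a MAG with the skeleton of $P$. If every minimal independence of $P$ conforms to $\mathcal G$, then $P$ is Markov to $\mathcal G$. If $P$ also has a unique sparsest graph $\mathcal G^*$, the two rules return exactly the invariant arrowheads of $\mathcal G^*$.

*Proof.* Suppose $P$ is not Markov, and apply Lemma 1. Each nonadjacent pair has a conforming minimal independence, which excludes (ii). So we may assume $A=\mathrm{ant}(y)$.

For $S\subseteq A\setminus y$, let $\Gamma_S$ be the graph on $A\setminus S$ that joins the pairs that are dependent given $S$. This device is also used in [13]. The components of $\Gamma_S$ are mutually independent given $S$. Therefore two nodes in different components stay disconnected when other nodes are added to $S$.

We claim that for $t\in A\setminus(S\cup y)$, the independence $t\perp y\mid S$ implies that $t$ and $y$ are disconnected in $\Gamma_S$. Take a counterexample with $S$ minimal. Some node $t'$ is then at distance exactly two from $y$, through a node $z$. By (1), $z$ destroys $t'\perp y\mid S$.

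Since $z\in\mathrm{ant}(y)$, F1 shows that this independence cannot conform, so it is not minimal. Thus $t'\perp y\mid S'$ for some $S'\subsetneq S$. By the choice of $S$, the nodes $t'$ and $y$ are disconnected in $\Gamma_{S'}$, and hence in $\Gamma_S$. This contradiction proves the claim.

Apply the claim to a minimal independence $[x\perp y\mid S]$, for which $S\subseteq A$ by F1. Enlarging $S$ gives $x\perp y\mid A\setminus\{x,y\}$, contrary to the choice of $x,y$. So $P$ is Markov to $\mathcal G$.

Every MAG to which $P$ is Markov contains the skeleton of $P$. Hence $\mathcal G$ is sparsest, and is equivalent to $\mathcal G^*$. Every record of $P$ is a record of the separations of $\mathcal G$, so [1] gives the last statement. □

**Example.** Let $x,y$ be independent with variances 1 and 2. Let $c=x+y+\epsilon$ and $c'=x-y+\epsilon'$, with independent standard noise. The cancellation $x\perp y\mid\{c,c'\}$ makes this distribution faithful to no MAG. Its only minimal independencies are $[x\perp y\mid\varnothing]$ and $[c\perp c'\mid\{x,y\}]$. Both conform to the generating DAG, so Theorem 1 applies.

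## 5 False arrowheads from minimal independencies

This section shows that "every" in Theorem 1 cannot be replaced by "almost every".

**Theorem 2.** For each $k\ge2$ there are a nonsingular Gaussian $P$ and DAGs $\mathcal G^*,\mathcal G$ on $n=39k+43$ nodes with the following properties.

(a) $\mathcal G^*$ is the unique sparsest graph of $P$ among all MAGs. A linear model on $\mathcal G^*$ generates $P$, and in it a node $w$ is a direct cause of a node $v$.

(b) $\mathcal G$ has the skeleton of $P$, and has an invariant arrowhead at $w$ on the edge from $v$.

(c) Each nonadjacent pair of $\mathcal G$ is of one of two kinds. Either it has exactly one minimal independence, which conforms to $\mathcal G$, or it has at least $2^k-2$ that conform and at most $2^{25}$ that do not.

*Proof sketch.* In $\mathcal G$, independent sources affect $v$ only through mediators. In truth they also affect $v$ directly. The sources lie on a circle, and conditioning on mediators couples them so that, on a short arc, the direct effects cancel everywhere except at the two ends. Independencies at the centre of an arc conform to $\mathcal G$. Spare sources multiply these independencies, while the number of nonconforming ones stays bounded. The full proof follows.

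The cancellation comes from the classical triangular kernel. On $\mathbb Z_{2L+1}$ with cyclic distance $d$, put $\kappa(s,t)=L+1-d(s,t)$. An *arc* is a set of consecutive positions. We write $e_t$ for a unit vector and $\kappa_U$ for a principal submatrix.

**Lemma 2.** The matrix $\kappa$ is positive definite. Moreover:

(a) If $U$ lies in an arc of $L+1$ positions and has extreme elements $l\le r$ there, then $\kappa_U^{-1}\mathbf 1$ is a positive multiple of $e_l+e_r$.

(b) For $L=6$ and $U=\{-3,\dots,3\}$, column $3$ of $\kappa_U^{-1}$ is supported on $\{-3,2,3\}$, and column $2$ on $\{1,2,3\}$. Columns $-3$ and $-2$ are their mirror images.

*Proof.* The entry $\kappa(s,t)$ counts the arcs of $L+1$ positions that contain $s$ and $t$. So $\kappa$ is the Gram matrix of their incidence matrix. That matrix is circulant with eigenvalues $1+\omega+\dots+\omega^L$, where $\omega^{2L+1}=1$. These are nonzero because $\gcd(L+1,2L+1)=1$.

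For (a), every $s\in[l,r]$ has $\kappa(s,l)+\kappa(s,r)=2L+2-(r-l)$. For (b), multiplication by $\kappa_U$ shows that the two columns are
$$\tfrac12(e_3-e_2)+\tfrac1{16}(e_3+e_{-3})\qquad\text{and}\qquad e_2-\tfrac12(e_1+e_3).\qquad\square$$

**The graphs.** Take $L=6$. At each position $i\in\mathbb Z_{13}$ place a set $B_i$ of $k+1$ *sources*: one *core* source $q_i$ and $k$ *spare* sources. Let $O$ be the set of all $N=13(k+1)$ sources, and put
$$W_i=\{q_{i\pm1},q_{i\pm2},q_{i\pm3}\}.$$
Sources have no parents. The set $M$ of *mediators* contains:

- for each $i$ and $x\in B_i$, a node $m_x$ whose parents are $x$ and all sources outside $W_i\cup B_i$;
- $N+2$ *universal* mediators, whose parents are all the sources.

In $\mathcal G$, the parents of $v$ are $M$, and the parents of $w$ are $O\cup M\cup v$. This gives $3N+4=39k+43$ nodes. To obtain $\mathcal G^*$, add the $N$ edges from $O$ to $v$ and reverse $v\to w$.

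**The distribution.** Consider symmetric matrices $K$ indexed by $O$. The entry $K_{xy}$ is *fixed* if both nodes are core, or if one is a spare in $B_i$ and the other lies in $W_i$. A fixed entry equals $\kappa$ at the two positions. All other entries are *free*, including the diagonal entries of the spares. In particular, all rows indexed by $B_i$ agree on $W_i$.

Call such a matrix *admissible* if it is positive definite. One admissible matrix $K^0$ uses $\kappa$ for every entry and adds 1 to each spare diagonal entry.

Let the sources be independent with variance $1/\lambda$. With independent Gaussian noise, put
$$m=\beta_m^{\top}O+\epsilon_m,\qquad v=\sum_{o\in O}o+\sum_{m\in M}\alpha_m m+\epsilon_v,\qquad w=\gamma^{\top}(O,M,v)+\epsilon_w .$$
Here $\beta_m$ is supported on the parents of $m$. The variance of $\epsilon_v$ is $\tau>0$, and the other noise variances are 1. Let $\Theta$ be the set of parameters for which the universal $\beta_m$ span $\mathbb R^O$ and
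$$K=\lambda I+\sum_{m\in M}\beta_m\beta_m^{\top}$$
is admissible.

The set $\Theta$ is a connected real-analytic manifold. To see this, first choose $K$, $\lambda>0$ and the non-universal $\beta_m$ so that
$$R=K-\lambda I-\sum_{m\text{ non-universal}}\beta_m\beta_m^\top\succ0 .$$
These choices form a convex open set. The universal $\beta_m$ are then the rows of $\Omega R^{1/2}$, where $\Omega$ ranges over the connected manifold of $(N+2)\times N$ matrices with orthonormal columns.

We will use the following freedom. For any admissible $K$, any two mediators can be given arbitrary small coefficient vectors on their parents, with the other non-universal vectors set to zero. For small $\lambda$, the remaining universal mediators, of which there are at least $N$, supply the rest of $K$.

All partial covariances, and all entries of $K_U^{-1}$ and $K_U^{-1}\mathbf 1$ for $U\subseteq O$, are analytic on $\Theta$. Define $P$ by a point at which none of these finitely many functions vanishes unless it vanishes identically. To prove a dependence in $P$, it then suffices to exhibit it at one point of $\Theta$.

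For $S\subseteq O\cup M$ and $U=O\setminus S$, the precision matrix of $U$ given $S$ is $K^S_U$, where
$$K^S=K-\sum_{m\in M\setminus S}\beta_m\beta_m^\top .\tag{2}$$

**Lemma 3.** The following hold in $P$.

(a) No independence has $w$ as an endpoint or in its conditioning set.

(b) If $x\perp y\mid S\cup v$ with $v\notin S$, then $x\perp y\mid S$, and $x$ or $y$ is independent of $v$ given $S$.

(c) No set makes a mediator independent of $v$ or of one of its parents. A set that makes two mediators independent contains all their common parents.

(d) Let $S\subseteq O\cup M$ contain a common child of two sources $o,o'\notin S$. If $S$ omits a universal mediator, or contains all other sources, then $o\not\perp o'\mid S$.

*Proof.* (a) Taking $\gamma=e_x$ makes $\sigma(x,w\mid S)$ positive. For $\sigma(x,y\mid S\cup w)$, take $\gamma=0$ if $\sigma(x,y\mid S)\ne0$. Otherwise take $\gamma=e_x+e_y$ and use (1).

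(b) In (1) with $z=v$, only the denominator depends on $\tau$. So both terms on the right must vanish.

(c) By (a) and (b), we may assume $S\subseteq O\cup M$. The coefficient of $\alpha_m$ in $\sigma(m,v\mid S)$ is $\sigma(m,m\mid S)>0$. For a parent $o$, the choice $\beta_m=\varepsilon e_o$ gives $\sigma(m,o\mid S)=\varepsilon\sigma(o,o\mid S)$. For a common parent $o\notin S$, the choice $\beta_m=\beta_{m'}=\varepsilon e_o$ gives $\sigma(m,m'\mid S)=\varepsilon^2\sigma(o,o\mid S)$.

(d) Let $m\in S$ be a common child, and suppose a universal $m'$ lies outside $S$. Take $\beta_m=\varepsilon(e_o+e_{o'})$ and $\beta_{m'}=\varepsilon(e_o-e_{o'})$. Exchanging these two vectors preserves $K$ and changes $K^S$ only in the entry $oo'$. The $oo'$ cofactor of $K^S_U$ is affine in that entry, with slope $\pm\det K^S_{U\setminus\{o,o'\}}\neq0$. So one of the two choices gives a dependence.

In the remaining case, $S$ contains every universal mediator and $U=\{o,o'\}$. Set the non-universal vectors to zero and take $K=K^0$. Then $K^S_{oo'}\ge1$, so $o$ and $o'$ are dependent. □

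We next describe when a source $o$ is independent of $v$. For $o\in U\subseteq O$, define
$$g=K_U^{-1}e_o,\qquad u=K_U^{-1}\mathbf 1,$$
both extended by zero outside $U$. Note that $g(o)>0$ and $u(o)=\mathbf 1^\top g$. For $F\subseteq O$, let $\mathrm{ch}(F)$ be the set of mediators with a parent in $F$.

**Lemma 4.** Let $S\subseteq O\cup M$ and $o\in U=O\setminus S$. Then
$$o\perp v\mid S\quad\Longleftrightarrow\quad u(o)=0\ \text{ and }\ \mathrm{ch}(\operatorname{supp}g)\subseteq S .$$
In that case $S$ contains every universal mediator, and $|U|\ge3$.

*Proof.* Put $g^S=(K^S_U)^{-1}e_o$. For $m\in M\setminus S$ we have $\sigma(o,m\mid S)=\beta_m^\top g^S$, and so
$$\sigma(o,v\mid S)=\mathbf 1^\top g^S+\sum_{m\in M\setminus S}\alpha_m\,\beta_m^\top g^S .$$
If $\mathrm{ch}(\operatorname{supp}g)\subseteq S$, then $\beta_m^\top g=0$ for all $m\notin S$. By (2), $g^S=g$, and $\sigma(o,v\mid S)=u(o)$.

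It remains to show that independence forces this inclusion. Varying $\alpha$ shows that $\sigma(o,m\mid S)$ vanishes identically for every $m\notin S$. By Lemma 3(c), all universal mediators lie in $S$. Suppose some $m\notin S$ has a parent $x$ with $g(x)\neq0$. Keep $K$, take $\beta_m=\varepsilon e_x$, and set the other non-universal vectors to zero. Then $g^S(x)\to g(x)$ as $\varepsilon\to0$. Hence $\sigma(o,m\mid S)\ne0$ for small $\varepsilon$, a contradiction.

Finally, if $U=\{o\}$ then $u(o)>0$. If $U=\{o,y\}$, then $u(o)$ is a positive multiple of $K_{yy}-K_{oy}$. This difference either involves a free entry or equals the distance between two distinct positions, so it is nonzero. □

**Lemma 5.** Every pair in $O\cup M$ that is nonadjacent in $\mathcal G$ has exactly one minimal independence, and it conforms to $\mathcal G$.

*Proof.* Let $Q$ be a Gaussian faithful to $\mathcal G$, and let $S\subseteq O$. In both $P$ and $Q$, two nodes of $(O\cup M)\setminus S$ are dependent given $S$ iff they have a common ancestor in $O\setminus S$, where a source counts as its own ancestor. In both, each of these nodes is dependent on $v$ and on $w$ given $S$. For $P$, these dependencies follow from Lemmas 3 and 4.

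By (1), a minimal independence of such a pair with $S\subseteq O$ is therefore also minimal in $Q$, with the same destroying nodes. So it conforms.

For a pair that includes a source, the only minimal set is $\varnothing$. For two mediators, it is their set of common parents, by Lemma 3(c). □

The pairs $(o,v)$ remain. For these we use the free entries.

**Lemma 6.** Let $a\in U\cap B_i$ be a spare.

(a) For $f\in\{g,u\}$, if $f(a)=0$ then $\operatorname{supp}f\subseteq W_i$. If $f(a)\ne0$ then $U\setminus W_i\subseteq\operatorname{supp}f$.

(b) If $u(o)=0$, then $g(a)u(a)=0$.

*Proof.* Let $K_{xy}$ be a free entry with distinct $x,y\in U$, and suppose $f(y)$ vanishes identically. Then $f$ is determined by the equations on $U\setminus y$, so it does not depend on $K_{xy}$. The equation in row $y$ holds identically and contains the term $K_{xy}f(x)$. Hence $f(x)=0$. Since $K_{ax}$ is free for every $x\notin W_i$, this gives (a).

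Part (b) follows from $\partial u(o)/\partial K_{aa}=-g(a)u(a)$. □

Call a set of sources *split* if, for some $i$, it contains some but not all spares of $B_i$.

**Lemma 7.** Every minimal independence $[o\perp v\mid S]$ with $U=O\setminus S$ split conforms to $\mathcal G$. Each source $o$ has at least $2^k-2$ of these, and at most $2^{25}$ other minimal independencies with $v$.

*Proof.* Let $a\in U$ and $a'\notin U$ be spares of $B_i$. Recall that their rows of $K$ agree on $W_i$.

*Step 1: the form of $S$.* Suppose $g(a)=0$. Then $a\neq o$, and $g$ is supported on $W_i$ by Lemma 6. Hence $(Kg)(a')=(Kg)(a)=0$, so adding $a'$ to $U$ leaves $g$ unchanged. By Lemma 4, $o\perp v\mid S\setminus a'$, contrary to minimality.

So $g(a)\ne0$. Put $F=U\setminus W_i$. Lemma 6 gives $F\subseteq\operatorname{supp}g$, $u(a)=0$ and $\operatorname{supp}u\subseteq W_i$. In particular $\mathrm{ch}(F)\subseteq S$.

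Suppose $F\not\subseteq B_i$. A node of $F\setminus B_i$ is a parent of every $m_x$ with $x\in B_i$, and $a$ is a parent of all other mediators. So $M\subseteq S$. Also $(Ku)(a')=(Ku)(a)=1$, so adding $a'$ to $U$ leaves $u$ unchanged. Again $o\perp v\mid S\setminus a'$, a contradiction. Thus $F\subseteq B_i$.

The vector $u$ solves the equations on $U\cap W_i$. By Lemma 2(a), it is nonzero at the extreme elements of that set. As $u(o)=0$, we get $o\ne q_{i\pm3}$.

Now put $U'=W_i\cup F$. On $W_i$, each row indexed by $F$ equals the row of $q_i$. So $K_{U'}^{-1}\mathbf 1$ is supported on $q_{i\pm3}$, by Lemma 2(a), and vanishes at $o$. Moreover $\mathrm{ch}(W_i)\subseteq\mathrm{ch}(a)$. By Lemma 4, the subset $(O\setminus U')\cup\mathrm{ch}(F)$ of $S$ makes $o$ and $v$ independent. Minimality gives
$$U=W_i\cup F,\qquad S=(O\setminus U)\cup\mathrm{ch}(F),\qquad F\subseteq B_i\text{ split}.\tag{3}$$

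*Step 2: conformity.* The mediators outside $S$ are the $m_x$ with $x\in B_i\setminus F$, and they include $m_{a'}$. None has a parent in $U$, and every source in $S$ is a parent of one of them.

The moral graph of $\mathrm{ant}(v)$ in $\mathcal G$ consists of the cliques $O$ and $M\cup v$, joined by the edges from sources to their mediators. Removing $S$ leaves the components $U$ and $(M\setminus S)\cup v$. Every node of $S$ has a neighbour in both, so $S$ is a minimal separator. By F1, only the addition of $w$ can undo the separation, and it does so through $o\to w\leftarrow v$.

In $P$ we have $K^S_U=K_U$. Given $S$, the mediators outside $S$ are independent of $o$, and each $x\in U$ has
$$\sigma(o,x\mid S)=g(x),\qquad \sigma(v,x\mid S)=u(x).$$
So, apart from $w$, only $q_{i\pm3}$ could destroy the independence.

The four columns in Lemma 2(b), centred at $i$, are supported on $W_i$. Hence they are also the columns of $K_U^{-1}$ for $q_{i\pm2}$ and $q_{i\pm3}$. Since $g(a)\ne0$, the node $o$ is none of these four. The columns for $q_{i\pm3}$ therefore vanish at $o$, and by symmetry $g(q_{i\pm3})=0$. With Lemma 3(a), $w$ is the only destroying node, as in $\mathcal G$.

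*Step 3: counting.* Let $o\in B_i$. There are $2^k-2$ split sets $F\subseteq B_i$ that contain $o$, whether $o$ is core or spare. For each, (3) gives an independence by Lemmas 2(a) and 4.

To see that it is minimal, let $S'\subseteq S$ be an independence for $o,v$, with corresponding $U'\supseteq U$ and $g'$. Choose a spare $a\in F$. Since $g'(o)\ne0$ and $o\notin W_i$, Lemma 6(a) gives $g'(a)\neq0$, and then $U'\setminus W_i\subseteq\operatorname{supp}g'$. So $\mathrm{ch}(U'\setminus W_i)\subseteq S'\subseteq S$. Every source in $S$ has a child in $M\setminus S$, which forces $U'=U$ and $S'=S$.

Finally, by Lemma 4, a minimal $S$ is determined by $U$. An unsplit $U$ is a union of some of the 13 core sources and the 13 groups of spares. Exactly $2^{25}$ such unions contain $o$. □

It remains to show that the true graph is identifiable.

**Lemma 8.** If $P$ is Markov to a MAG $\mathcal H$ with no more edges than $\mathcal G^*$, then $\mathcal H$ is equivalent to $\mathcal G^*$.

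*Proof.* By Lemma 3, $\mathcal H$ contains the skeleton of $\mathcal G$, so it has at most $N$ further edges. For $x,y$ nonadjacent in $\mathcal H$, put $S_{xy}=\mathrm{ant}_{\mathcal H}(x,y)\setminus\{x,y\}$. This set separates them in $\mathcal H$, so $x\perp y\mid S_{xy}$.

Since $\binom{N+2}2>N$, two universal mediators are nonadjacent in $\mathcal H$. By Lemma 3(c), their anterior set contains $O$. This proves:

$(*)$ An anterior set of $\mathcal H$ that contains all universal mediators contains $O$.

Suppose a source $o$ is nonadjacent to $v$. By Lemma 4 and $(*)$, the set $S_{ov}$ contains all other sources. This contradicts $|U|\ge3$. So $\mathcal H$ has exactly the skeleton of $\mathcal G^*$.

Consider an unshielded triple $x,z,y$. Its ends lie in $O\cup M$, and $z$ is a collider in $\mathcal H$ iff $z\notin S_{xy}$. By Lemma 3(a), $w\notin S_{xy}$.

Suppose $v\in S_{xy}$. By Lemma 3(b,c), one end is a source that is independent of $v$ given $S_{xy}\setminus v$. Lemma 4 and $(*)$ then give $U\subseteq\{x,y\}$, again a contradiction. So $S_{xy}\subseteq O\cup M$, and there are three cases.

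- If $z$ is $v$ or $w$, it is a collider.
- If $z$ is a source, the ends are mediators. By Lemma 3(c), $z\in S_{xy}$, so it is a noncollider.
- If $z$ is a mediator, the ends are sources. By $(*)$, $S_{xy}$ omits a universal mediator or contains all other sources. By Lemma 3(d), $z\notin S_{xy}$, so it is a collider.

All three cases agree with $\mathcal G^*$. A discriminating path has nonadjacent ends and contains a collider that is a parent of one end. In $\mathcal G^*$ such a parent would be a source, which cannot be a collider. So $\mathcal G^*$ has no discriminating paths, and F3 applies. □

*Proof of Theorem 2.* By construction, $P$ is Markov to $\mathcal G$ with the edges $O\to v$ added. In that DAG, $v$ and $w$ have the same other parents, so reversing $v\to w$ gives the equivalent DAG $\mathcal G^*$. Hence a linear model on $\mathcal G^*$ generates $P$. Its coefficient on $w\to v$ is nonzero by Lemma 3(a). Lemma 8 completes (a).

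Lemmas 3, 5 and 7 show that $\mathcal G$ has the skeleton of $P$. The unshielded collider $o\to w\leftarrow v$ gives (b). Lemmas 5 and 7 give (c). □

## 6 Extensions

Theorem 2 also defeats a random choice of independencies, and its consequence is not specific to the two rules.

**Corollary 9.** Form a record of $P$ by drawing $\lfloor 2^{k/2}\rfloor$ minimal independencies uniformly at random for each nonadjacent pair. With probability $1-O(k2^{-k/2})$, it is also a record of a distribution faithful to $\mathcal G$. On that event, any procedure that reads only the record, and is arrowhead complete on all records of faithful distributions, concludes that $w$ does not cause $v$.

*Proof.* Only the $N$ pairs $(o,v)$ have nonconforming independencies. A draw hits one with probability at most $2^{25}/(2^k-2)$. Take a union bound and apply Theorem 2(b). □

On finite data, the same error occurs for faithful distributions. We use the familiar approximation argument behind [14].

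**Corollary 10.** Fix $k$ and a consistent independence test. There are Gaussians $P_s$ faithful to $\mathcal G^*$ such that, on $s$ samples from $P_s$, all tests return the answers of $P$ with probability tending to one. On these answers Corollary 9 applies, whereas a search for the sparsest Markov graph returns the class of $\mathcal G^*$.

*Proof.* By density, choose $P_s$ so that its sample distribution is within $1/s$ of that of $P$ in total variation. There are finitely many tests, and each is consistent at $P$. □

A record lists only independencies that hold. Once a graph has been produced, one can instead test its minimal separators, as is done in model checking [15]. For each nonadjacent pair of $\mathcal G$, take the fraction of its minimal separators that fail to give an independence in $P$. Let $\delta(\mathcal G,P)$ be the largest of these fractions.

**Theorem 3.** Consider MAGs $\mathcal G$ on $n$ nodes and nonsingular Gaussians $P$ that are not Markov to them, with no condition on the skeleton of $P$.

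(a) If $\mathcal G$ has no undirected edges, then $\delta\ge1/(n-1)$.

(b) For each $n=4L+3$ with $L\ge1$, there are a DAG and a $P$ with $\delta<16/n$.

(c) For each $n=132k+12$ with $k\ge2$, there are an undirected graph and a $P$ with $\delta\le2/(2^k-2)$.

*Proof.* (a) Apply Lemma 1. In case (ii), $\delta=1$. Otherwise we may assume $A=\mathrm{ant}(y)$, and $P$ is Markov on the anterior set $A\setminus y$. Let $b$ be the coefficient vector of the regression of $y$ on $A\setminus y$. Let $J$ be the set of nodes $j\in A\setminus y$ that are nonadjacent to $y$ and have $b_j\ne0$. It contains $x$. Let $n_j$ count the minimal separators of $j,y$, and choose $j\in J$ with $n_j$ largest.

Let $S$ be one of its minimal separators, and let $C$ be the component of $j$ in $A^a-S$. Then $S$ is a minimal separator of $c,y$ for every $c\in C$. Given $S$, the set $C$ is independent of the rest of $A\setminus y$. Therefore
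$$\sum_{c\in C}b_c\,\sigma(c,y\mid S)=\sum_{c,c'\in C}b_c\,\sigma(c,c'\mid S)\,b_{c'}>0 .$$
So $S$ fails for some pair $c,y$ with $c\in J\cap C$. Counting over $S$ gives $n_j\le\delta\sum_{c\in J}n_c\le\delta(n-1)n_j$.

(b) Take a complete DAG on $\mathbb Z_{2L+1}$. For each arc of $L+1$ positions, add a mediator with that arc as its parents. Add a common child $v$ of the mediators. In $P$, let the circle have precision matrix $\kappa$. Let each mediator be the sum of its parents, and let $v$ be the sum of the circle nodes, each with unit noise. Then $P$ is not Markov, but its marginal without $v$ is. So only the pairs $j,v$ with $j$ on the circle can fail.

The moral graph is covered by two cliques, so its minimal separators correspond to intersections of non-neighbourhoods, as in [16]. Explicitly, let $S$ be a minimal separator of $j,v$, and let $C$ be the part of the circle outside $S$. The mediators in $S$ are exactly the children of $C$, and each circle node in $S$ has a child outside $S$. Thus $C$ is either the whole circle or an intersection of arcs of $L$ positions containing $j$. These intersections are exactly the arcs of at most $L$ positions containing $j$, and each such $C$ gives a minimal separator. There are $1+L(L+1)/2$ in total.

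Given $S$, the set $C$ has precision $2\kappa_C$, and its covariance with $v$ is $(2\kappa_C)^{-1}\mathbf 1$. By Lemma 2(a), $S$ can fail only if $C$ is the whole circle or has $j$ as an endpoint. That leaves at most $2L$ failures, so $\delta<4/(L+1)<16/n$.

(c) Let $X$ consist of the twelve vectors $e_i\pm e_j\in\mathbb R^4$ with $i<j$. Give the corresponding variables the covariance matrix $I+(\langle x,y\rangle)_{x,y\in X}$.

Every pair $x,y$ is independent given some set $T_{xy}\subseteq X$. For orthogonal pairs take $\varnothing$. Any other pair is $e_1+e_2,\ e_1+e_3$, up to signed permutations of coordinates and signs of variables. For this pair take $T_{xy}=\{e_1+e_4,\ e_1-e_4,\ e_2+e_3\}$. These three variables are uncorrelated, have variance 3, and have covariance 1 with both $x$ and $y$. So $\sigma(x,y\mid T_{xy})=1-3\cdot\frac13=0$.

The graph has no edges within $X$. For each of the 66 pairs, add a gadget of two $k$-cliques joined by a perfect matching. Join the first clique completely to $x\cup T_{xy}$, and the second to $y\cup T_{xy}$. Join all nodes of different gadgets. In $P$, let the gadget nodes be independent noise. They separate the nodes of $X$, some of which are correlated, so $P$ is not Markov. Only pairs within $X$ can fail.

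Let $S$ be a minimal separator of $x,y\in X$. If the component of $x$ or $y$ is a single node, then $S$ is that node's neighbourhood. This accounts for at most two separators.

Otherwise both components contain gadget nodes, which must come from opposite cliques of one gadget. Each of $x,y$ is adjacent to just one of these cliques, so it is the gadget of the pair $x,y$. The nodes of $X$ with a neighbour in both components are then exactly $T_{xy}$. Hence $S\cap X=T_{xy}$, and the independence holds.

There are at least $2^k-2$ such separators. Take $T_{xy}$, all other gadgets, and one end of each matching edge, with the chosen ends not all in the same clique. □

## 7 Conclusion

For Gaussian distributions with a unique sparsest graph, the two rules of [1] remain sound and complete whenever all minimal independencies conform to one MAG on the observed skeleton. The economy of one arbitrary independence per pair does not carry over. Exponentially many can agree on a false arrowhead, even without latent variables or selection bias.

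The lower bound concerns procedures that read only records, with independencies chosen arbitrarily or uniformly at random. It does not cover a search that takes the smallest set first. Tests guided by the output graph can expose the error: F2 needs only one per pair, and Theorem 3 bounds how often a randomly chosen minimal separator does so. Our example also uses large conditioning sets. We leave open whether the same lower bound holds for graphs of bounded degree, and whether $2^{25}$ can be reduced to one.

## References

[1] T. Claassen and T. Heskes, "Arrowhead completeness from minimal conditional independencies," Technical Report, Radboud University Nijmegen, 2011.

[2] P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*. MIT Press, 2nd ed., 2000.

[3] T. Richardson and P. Spirtes, "Ancestral graph Markov models," *Annals of Statistics*, vol. 30, 2002.

[4] K. Sadeghi and S. Lauritzen, "Markov properties for mixed graphs," *Bernoulli*, vol. 20, 2014.

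[5] P. Spirtes and T. Richardson, "A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias," in *Sixth International Workshop on Artificial Intelligence and Statistics*, 1997.

[6] G. Raskutti and C. Uhler, "Learning directed acyclic graph models based on sparsest permutations," *Stat*, vol. 7, 2018.

[7] K. Z. Teh, K. Sadeghi, and T. Soo, "A general framework on conditions for constraint-based causal learning," arXiv:2408.07575.

[8] J. Ramsey, J. Zhang, and P. Spirtes, "Adjacency-faithfulness and conservative causal inference," in *Uncertainty in Artificial Intelligence*, 2006.

[9] K. Sadeghi, "Faithfulness of probability distributions and graphs," *Journal of Machine Learning Research*, vol. 18, 2017.

[10] P. M. Faller and D. Janzing, "On different notions of redundancy in conditional-independence-based discovery of graphical models," in *AISTATS*, 2026. arXiv:2502.08531.

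[11] J. Pearl and P. Meshkat, "Testing regression models with fewer regressors," in *Seventh International Workshop on Artificial Intelligence and Statistics*, 1999.

[12] S. Lauritzen and K. Sadeghi, "Unifying Markov properties for graphical models," *Annals of Statistics*, vol. 46, 2018.

[13] D. W. Soh and S. Tatikonda, "Testing unfaithful Gaussian graphical models," in *Advances in Neural Information Processing Systems 27*, 2014.

[14] J. Robins, R. Scheines, P. Spirtes, and L. Wasserman, "Uniform consistency in causal inference," *Biometrika*, vol. 90, 2003.

[15] J. Textor, B. van der Zander, M. Gilthorpe, M. Liśkiewicz, and G. Ellison, "Robust causal inference using directed acyclic graphs: the R package 'dagitty'," *International Journal of Epidemiology*, vol. 45, 2016.

[16] A. Berry and A. Sigayret, "Representing a concept lattice by a graph," *Discrete Applied Mathematics*, vol. 144, 2004.
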